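# ON THE NUMBER OF RELAXATIONS NEEDED TO SOLVE DISCRETE BOTTLENECK PROBLEMS

Claude

*Autonomous unpublished manuscript*

Tamir reduced a class of bottleneck problems with $k$ integer variables to $k$ real-valued problems. We show that one real-valued problem and $O(\log 2k\kappa)$ feasibility tests suffice, where $\kappa$ is bounded by the largest subdeterminant. For totally unimodular constraints $\lceil 2\log_2 k\rceil$ tests suffice, or else a second real-valued problem with $O(k^2)$ variables. We determine, up to a constant factor, how many real-valued problems in the original variables a deterministic procedure needs if it has no other access to the constraints. We also prove Tamir's conjecture on parametric search for feasibility algorithms that only add, subtract and compare, a case which includes minimax flows.

---

Integral bottleneck problems are often solved through their real-valued relaxations. For a class containing all totally unimodular systems, Tamir [9] gave a scheme that uses $k$ relaxations and up to $2k$ feasibility tests, $k$ being the number of variables. He noted that one relaxation and a binary search also work, but the number of tests then grows with the weights. He conjectured that a parametric algorithm can solve the integral problem within the time bound of the real-valued one. Punnen and Nair [7] later treated a restricted class of integer minimax linear programs. According to their abstract, one of their algorithms is strongly polynomial whenever the relaxation and an associated linear program are solvable in strongly polynomial time. We know of no earlier bound on the number of relaxations and tests that is sublinear in $k$ and independent of the weights, even for totally unimodular systems, and of no lower bound.

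In this note we give a logarithmic bound and prove that its order is best possible. The upper bound rests on a proximity lemma of the kind proved in [1] for linear and in [3] for separable convex objectives. Our parameter $\kappa$ is a relative of the circuit imbalance measures surveyed in [2].

The problem is

$$\min_x\ \max_{1\le j\le k} d_jx_j\quad\text{subject to}\quad Ax\ge b,\quad 0\le x\le a,\quad x\text{ integral},\tag{1}$$

with integral data and $d\ge0$. We suppose that (1) is feasible and that $J=\{j\mid d_j>0\}$ is nonempty. Throughout we keep the hypothesis of [9]:

**(I)** Whenever $b'$ and $w$ are integral and the system $Ax\ge b'$, $0\le x\le w$ has a solution, it has an integral one.

Totally unimodular matrices satisfy (I). So do nonnegative matrices, for which one may take $x=w$.

Let $\bar z$ be the value of (1), let $z^*$ be the value of its relaxation, and put $\bar d=\max_j d_j$. Logarithms are to base 2. Arithmetic operations, including rounding, have unit cost.

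A *real problem* is the relaxation of (1), with arbitrary nonnegative integral vectors $a',d'$ in place of $a,d$. Solving it is a *call*. A call returns the value ($\infty$ if the problem is infeasible) and, if the value is finite, some optimal solution. A *test* is a call with $d'=0$. It decides whether $a'$ belongs to the polyhedron

$$D=\{w\mid Ax\ge b,\ 0\le x\le w\ \text{ for some real }x\}.$$

Since $D$ is closed upwards, it is described by finitely many inequalities $cw\ge\beta$ with $c\ge0$. Let $\kappa$ be the least positive integer for which they can be chosen so that

$$c_j\le\kappa c_i\quad\text{for all }j,\text{ whenever }c_i>0.\tag{2}$$

Let $\Delta$ be the largest absolute value of a subdeterminant of $A$, with $\Delta=1$ if $A=0$.

**Lemma 1.** *The polyhedron $D$ is described by inequalities $cw\ge\beta$ with $c\in\{0,1,\dots,\Delta\}^k$ and $\beta$ integral. In particular $\kappa\le\Delta$, and $\kappa=1$ if $A$ is totally unimodular.*

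**Proof.** By Farkas' lemma, $w\in D$ if and only if $w\ge0$ and $(yA)^+w\ge yb$ for all $y\ge0$. The hyperplanes $(yA)_j=0$ cut the orthant $y\ge0$ into pointed cones, on each of which the condition is linear in $y$. Hence only the extreme rays of these cones need be considered.

Let $A$ have $m$ rows. An extreme ray is orthogonal to $m-1$ independent columns of $[I\ A]$. By Cramer's rule it has a generator $y$ such that every entry of $y[I\ A]$ is zero or, up to sign, an $m\times m$ minor of $[I\ A]$. So $y$ is integral, and the entries of $yA$ are at most $\Delta$ in absolute value. ∎

For $z\ge0$ put $u_j(z)=\min(a_j,z/d_j)$, reading $z/0$ as $\infty$. Then $z^*$ is the least $z$ with $u(z)\in D$. Call $z$ *feasible* if $\lfloor u(z)\rfloor\in D$. By (I), $z$ is feasible exactly when $z\ge\bar z$, and one test decides this. Put

$$q_j=\lceil z^*/d_j\rceil\quad(j\in J),\qquad \hat z=\max_{j\in J}q_jd_j.$$

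Since $\lfloor u(\hat z)\rfloor\ge u(z^*)$, we have, essentially as in [9],

$$z^*\le\bar z\le\hat z<z^*+\bar d.\tag{3}$$

This interval can contain arbitrarily many multiples of the smaller weights. The next lemma shows that only the first few multiples of each weight matter.

**Lemma 2.** *Problem* (1) *has an optimal solution $\bar x$ with $\bar x_j\le q_j+(k-1)\kappa$ for all $j\in J$. Consequently $\bar z$ is one of the at most $k^2\kappa$ numbers*

$$td_j,\qquad j\in J,\quad t\text{ integral},\quad q_j\le t\le q_j+(k-1)\kappa.\tag{4}$$

**Proof.** The vectors $u=u(z^*)$ and $v=\lfloor u(\bar z)\rfloor$ lie in $D$. Define

$$w_j=\min\{v_j,\ \lceil u_j\rceil+(k-1)\kappa\},\qquad j=1,\dots,k.$$

As $\bar z\ge z^*$, we have $w_j\ge u_j-1$ for all $j$. Let $cw\ge\beta$ be one of the inequalities in a description of $D$ that obeys (2). If $w$ and $v$ agree on the support of $c$, then $cw=cv\ge\beta$. Otherwise some $i$ with $c_i>0$ has $w_i\ge u_i+(k-1)\kappa$, and

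$$cw-\beta\ge c(w-u)\ge(k-1)\kappa c_i-\sum_{j\ne i}c_j\ge0.$$

Thus $w\in D$. By (I) there is an integral $\bar x$ with $A\bar x\ge b$ and $0\le\bar x\le w$. It is optimal because $w\le v$. Finally, $\bar z=d_j\bar x_j$ for some $j\in J$, and $\bar z\ge z^*$ forces $\bar x_j\ge q_j$. ∎

For positive integers $k,K,W$, consider the instances of (1) that satisfy (I) and have $k$ variables, $\kappa\le K$ and $\bar d\le W$. A *black-box procedure* is a deterministic procedure that is given $a,d,K$ and learns about $A$ and $b$ only through calls. The scheme of [9] is of this type. Let $N(k,K,W)$ be the least worst-case number of calls with which a black-box procedure finds $\bar z$ on these instances.

**Theorem.** *Assume* (I).

(a) *One can find $\bar z$ by computing $z^*$ and making $O(\log 2k\kappa)$ tests, with $O(k)$ further operations per test and no knowledge of $\kappa$. Given an integer $K\ge\kappa$, $\lceil\log k^2K\rceil$ tests suffice. For totally unimodular $A$, therefore, $\lceil2\log k\rceil$ tests suffice.*

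(b) *Given $\Delta$, one can find $\bar z$ by solving two real-valued bottleneck problems, with no tests. The second has at most $k+k^2\Delta$ variables, and its matrix consists of copies of columns of $A$.*

(c) *With $\mu=\min\{k,\ \log kK,\ \log W\}$,*

$$\mu/14<N(k,K,W)\le2\mu+2.$$

*For $K=1$ the lower bound holds already on totally unimodular instances. If $K\ge48^{k-1}$ and $W\ge16^{k-1}$, then $N(k,K,W)=k$.*

Once $\bar z$ is known, any integral solution of $Ax\ge b$, $0\le x\le\lfloor u(\bar z)\rfloor$ is optimal. Part (c) counts calls; it does not bound the running time of algorithms that inspect $A$ and $b$. We begin with the upper bounds.

## Procedures for finding $\bar z$

*Step 1.* Compute $z^*$ and the numbers $q_j$. Set $L=2k$.

*Step 2.* Find the least feasible number $z$ among the integer multiples $td_j$ with $j\in J$ and $q_j\le t<q_j+L$.

*Step 3.* If $z=0$ or $z-1$ is not feasible, stop with $\bar z=z$. Otherwise replace $L$ by $L^2$ and repeat Step 2.

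**Proof of (a).** The number sought in Step 2 exists because $\hat z$ is feasible. The output is correct because $\bar z$ is an integer.

Step 2 searches at most $k$ arithmetic progressions, and we use the weighted median device of [4]. Take the median of what remains of each progression, and weight it by the number of remaining terms. Find the weighted median $z'$ of these numbers and test it. If it is feasible, record it and discard all terms $\ge z'$. Otherwise discard all terms $\le z'$. This takes $O(k)$ operations and removes at least a quarter of the remaining terms. Hence Step 2 needs $O(\log kL)=O(\log L)$ tests.

By Lemma 2 the procedure stops at the latest when $L\ge k\kappa$, so the last $L$ is at most $(2k\kappa)^2$. As $\log L$ doubles in each round, there are $O(\log2k\kappa)$ tests in all. If $K$ is given, we may instead sort the list (4), with $K$ for $\kappa$, and use an ordinary binary search. ∎

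**Proof of (b).** The first problem gives $z^*$. If $z^*=0$, then $\bar z=0$ by (3). Otherwise put $w^0_j=\min(a_j,q_j-1)$ for $j\in J$, and $w^0_j=a_j$ for $j\notin J$. Then $w^0\le u(z)$ for some $z<z^*$, so $w^0\notin D$.

There are at most $k^2\Delta$ pairs of integers $(j,t)$ with

$$j\in J,\qquad q_j\le t\le\min\{a_j,\ q_j+(k-1)\Delta\}.$$

List them as $(j_1,t_1),(j_2,t_2),\dots$ so that $z_s=t_sd_{j_s}$ is nondecreasing. Put $w^s=w^{s-1}+\chi_{j_s}$, where $\chi_j$ is the $j$th unit vector. If $s$ is the number of pairs with $td_j\le\bar z$, the solution of Lemma 2 satisfies $\bar x\le w^s$. So there is a least $r\ge1$ with $w^r\in D$, and $z_r\le\bar z$. Also $w^r\le\lfloor u(z_r)\rfloor$, so $z_r$ is feasible. Hence $\bar z=z_r$.

To find $r$ we use the familiar encoding of an order by geometric weights. Give the original variables upper bounds $w^0$ and weight zero. For each $s$ add a variable with column $A_{j_s}$, upper bound 1 and weight $(\Delta+1)^s$. The value $\zeta$ of this real-valued problem is the least $\lambda\ge0$ for which

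$$w^0+\sum_s\min\{1,\ \lambda(\Delta+1)^{-s}\}\,\chi_{j_s}\in D.$$

At $\lambda=(\Delta+1)^r$ this vector dominates $w^r$, and so lies in $D$. At $\lambda=(\Delta+1)^{r-1}$ its coordinates exceed those of $w^{r-1}$ by less than $\sum_{i\ge1}(\Delta+1)^{-i}=1/\Delta$ in total. The integral vector $w^{r-1}$ violates some inequality of Lemma 1 by at least 1, so that inequality is still violated. Thus $(\Delta+1)^{r-1}<\zeta\le(\Delta+1)^r$, which determines $r$. ∎

**Proof of the upper bounds in (c).** We first show that $k$ calls suffice, by a version of the scheme of [9] that needs no tests. Compute $z^*$. If $z^*=0$ or $|J|=1$, then $\bar z=\hat z$. Otherwise let $\hat z=q_id_i$. Replace $a_i$ by $\min(a_i,q_i-1)$ and $d_i$ by 0, and let $\bar z'$ be the value of the new integral problem. If that problem is infeasible, its relaxation shows this by (I), and $\bar z'=\infty$.

A solution of the new problem has $d_ix_i<z^*$, so its cost is the same in both problems. Conversely, every solution of (1) of cost below $\hat z$ is a solution of the new problem. Hence $\bar z=\min(\hat z,\bar z')$, and by induction $|J|$ calls suffice.

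Combining this with (a) and with a binary search in (3), we get

$$N(k,K,W)\le\min\{k,\ 1+\lceil\log k^2K\rceil,\ 1+\lceil\log W\rceil\}\le2\mu+2.\qquad∎$$

## A lower bound on the number of calls

We use an adversary who writes the constraints while answering the calls, like the resisting oracles of [6]. All matrices will be nonnegative and integral. Then (I) holds and $D=\{w\ge0\mid Aw\ge b\}$, so $\kappa$ is at most the largest entry of $A$.

For such a matrix, the value of a call $(a',d')$ is the least $\lambda\ge0$ at which the *path*

$$x_i(\lambda)=\min(a'_i,\lambda/d'_i)$$

satisfies all rows. The point of the path at this $\lambda$ is an optimal solution, which we call the *witness*. The adversary always answers according to the rows written so far, and returns the witness. An answer $\infty$ stays correct when rows are added. A finite answer stays correct as long as its witness satisfies the added rows.

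**Lemma 3.** *Let $n\ge1$ and $p\ge0$ be integers, and put $B=2^{p+4}$. Take $n$ variables with $d_i=B^{n-i}$ and $a_i=B^n$. An adversary can answer $n-1$ real problems and $p$ additional tests, posed adaptively and in any order, so that the answers are correct for two systems with the following properties.*

*The systems have the same matrix, with entries in $\{0,\dots,(3B)^{n-1}\}$, and differ only in the right-hand side of the last row. For some integer $\ell$ and each $z\in\{\ell,\ell+1,\ell+2\}$, the vector $\lfloor u(z)\rfloor$ satisfies all other rows. It satisfies the last row of the first system exactly when $z\ge\ell+1$, and that of the second exactly when $z\ge\ell+2$. In particular, the two values of $\bar z$ are $\ell+1$ and $\ell+2$.*

**Proof.** Write $y_i=d_ix_i$. After $j$ real problems the adversary holds a list of rows, an affine function $G_j$ of $y_1,\dots,y_j$, and an interval $[\ell,h]$. At the start there are no rows, $G_0=0$, and $[\ell,h]=[d_1,(1+2^{p+1})d_1]$.

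The successive intervals will be nested. Just after the $j$th real problem (or at the start, for $j=0$), the interval will have length $2^{p+1}d_{j+1}$ and its ends will be multiples of $d_{j+1}$. A test will either keep it or halve it. So until the next real problem its ends remain multiples of $d_{j+1}$, and its length is at least $2d_{j+1}$. We maintain two conditions:

(i) $G_j\ge0$ at every point that satisfies the rows.

(ii) Every witness satisfies the rows, and satisfies $y_i+G_j\ge h$ for all $i>j$.

*Answering a test.* Let $y$ be the tested point. If it violates a row, the answer is negative. Otherwise let $\gamma=(\ell+h)/2$. If $y_i+G_j(y)\ge\gamma$ for all $i>j$, replace $h$ by $\gamma$ and answer positively. If not, add the rows $y_i+G_j\ge\gamma$ for $i>j$, replace $\ell$ by $\gamma$, and answer negatively. Both conditions are preserved.

*Answering the $j$th real problem, $1\le j<n$.* Put $\delta=d_j/8=2^{p+1}d_{j+1}$. Then $\ell\ge8\delta$ and $h\ge\ell+16\delta$. Along the path of the call let

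$$f(\lambda)=y_j(\lambda),\qquad g(\lambda)=\min_{i>j}y_i(\lambda).$$

Each of $f,g$ is either constant or of the form $\min(\alpha,\sigma\lambda)$. We claim that the curve $(f,g)$ stays at distance at least $\delta$, in the maximum norm, from one of the points

$$(\ell,\ \ell),\qquad(\ell,\ \ell+5\delta),\qquad(\ell+8\delta,\ \ell+8\delta).$$

Suppose that it comes closer to all three, at $\lambda_1,\lambda_2,\lambda_3$ respectively. Both $f$ and $g$ are then strictly larger at $\lambda_3$ than at $\lambda_1$ and $\lambda_2$. So both are still proportional to $\lambda$ at $\lambda_1$ and $\lambda_2$, and $g/f$ takes the same value there. But $\ell\ge5\delta$ gives

$$\frac{g(\lambda_1)}{f(\lambda_1)}<\frac{\ell+\delta}{\ell-\delta}\le\frac{\ell+4\delta}{\ell+\delta}<\frac{g(\lambda_2)}{f(\lambda_2)},$$

a contradiction.

Let $(s_j,\ell')$ be a point given by the claim. Add the rows

$$y_j+G_{j-1}\ge s_j,\qquad y_i+G_{j-1}\ge\ell'\quad(i>j),\tag{5}$$

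and answer the call. Put $G_j=y_j-s_j+3G_{j-1}$, and take $[\ell',\ell'+\delta]$ as the new interval. It lies in the old interval and in $[s_j,s_j+d_j)$, and $s_j$ is a multiple of $d_j$.

At any point satisfying the rows,

$$G_j-G_{j-1}=(y_j-s_j+G_{j-1})+G_{j-1}\tag{6}$$

is a sum of two nonnegative terms. This gives (i). The old witnesses satisfy (5) by (ii), and by (6) they continue to satisfy (ii).

Suppose that the new witness, if there is one, fails (ii). At this point $g+G_j<\ell'+\delta$, while $g+G_{j-1}\ge\ell'$ by (5). So both terms on the right of (6) lie in $[0,\delta)$. Their difference is $f-s_j$, whence $|f-s_j|<\delta$. Also

$$\ell'-\delta<\ell'-G_{j-1}\le g<\ell'+\delta.$$

This contradicts the choice of $(s_j,\ell')$. Hence (ii) holds.

*The last row.* We may assume that all $n-1$ real problems have been posed. Now $d_n=1$ and $h\ge\ell+2$. Add the row $y_n+G_{n-1}\ge\ell+1$ for the first system, and $y_n+G_{n-1}\ge\ell+2$ for the second. By (ii) all answers are correct for both.

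Let $z\in\{\ell,\ell+1,\ell+2\}$ and $x=\lfloor u(z)\rfloor$. As $z\le B^n$, we have $y_i=d_i\lfloor z/d_i\rfloor$. For $j<n$ we have $z\in[s_j,s_j+d_j)$, so $y_j=s_j$ and all $G_j$ vanish. Each row but the last now says that some $y_i$ is at least a multiple of $d_i$ not exceeding $\ell$, which is true. The last row says $z\ge\ell+1$ or $z\ge\ell+2$.

Finally, the coefficient of $x_i$ in $G_j$ is $3^{j-i}d_i$ for $i\le j$. So the rows are integral, with coefficients in the stated range. ∎

Since $p$ is arbitrary, Lemma 3 shows that some restriction such as a bound on $\kappa$ is necessary. Under (I) alone, a black-box procedure cannot save even one of the $k$ real problems of [9] by using a number of tests that depends only on $k$.

We next turn large coefficients into many variables. The difficulty is that a call may treat the copies of a variable differently.

**Lemma 4.** *Let $n\ge1$ and $k\ge288^{n-1}$. Every black-box procedure needs at least $n$ calls on some instance with $k$ variables, $\bar d=16^{n-1}$, and a $0$–$1$ matrix having at most one nonzero entry in each column. Such a matrix is totally unimodular.*

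**Proof.** We consult the adversary of Lemma 3 with $p=0$, whose coefficients are at most $U=48^{n-1}$. Form classes $V_1,\dots,V_n$ of $(2n-1)U$ variables each, and give those in $V_i$ the weight $d_i$ and bound $a_i$ of that lemma. This is possible because $n(2n-1)\le6^{n-1}$. Any remaining variables get weight 1 and a zero column.

A *copy* of a row $\sum_i c_ix_i\ge\beta$ is a row $\sum_{v\in S}x_v\ge\beta$, where $S$ consists of $c_i$ variables from each $V_i$. We shall write copies with disjoint supports. Initially all variables are *unused*.

Consider one of the first $n-1$ calls, with data $(a',d')$ and path $x_v(\lambda)$. Among the unused variables of $V_i$, let $S_i$ consist of $U$ with the smallest $a'_v$, and let $S'_i$ consist of $U$ with the largest $d'_v$. Mark both sets as used, and put

$$a''_i=\max_{v\in S_i}a'_v,\qquad d''_i=\min_{v\in S'_i}d'_v,\qquad\rho_i(\lambda)=\min(a''_i,\lambda/d''_i).$$

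Then

$$x_v(\lambda)\ge\rho_i(\lambda)\quad\text{for all }\lambda\text{ and all }v\in V_i\text{ that are still unused}.\tag{7}$$

Pose $(a'',d'')$ to the adversary of Lemma 3, and let $\lambda_0$ be the answer. If $\lambda_0=0$, write nothing. Otherwise one of that adversary's current rows is violated by $\rho(\lambda)$ for every $\lambda<\lambda_0$. On some interval $(\lambda',\lambda_0)$, each $\rho_i$ coincides either with $a''_i$ or with $\lambda/d''_i$. Write a copy of the violated row, taking its variables of class $i$ from $S_i$ in the first case and from $S'_i$ in the second. These variables satisfy $x_v\le\rho_i$ on that interval. So the copy is violated there, and by monotonicity for all $\lambda<\lambda_0$.

Now answer the call from the copies written so far. The answer $\lambda_1$ is at least $\lambda_0$. Suppose that it is finite. The point $\rho(\lambda_0)$ satisfies every row that the adversary of Lemma 3 has written or will write. By (7), the witness $x(\lambda_1)$ satisfies any copy of such a row on variables that are now unused. All later copies are of this kind, so the answer stays correct.

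After $n-1$ calls each class has at least $U$ unused variables. Use them for a copy of the last row of Lemma 3, with either of its two right-hand sides. At $\lfloor u(z)\rfloor$ every copy has the same left-hand side as its original. So the two resulting instances, which agree with all answers, have values $\ell+1$ and $\ell+2$. ∎

**Proof of the lower bounds in (c).** Let $r=\lfloor\mu/14\rfloor$. Then $r+1\le k$ and $16^r\le W$. Also $kK\ge2^{14r}\ge48^r\cdot288^r$, so $k\ge288^r$ or $K\ge48^r$. In the first case, which always occurs when $K=1$, apply Lemma 4 with $n=r+1$. In the second apply Lemma 3 with $n=r+1$ and $p=0$, adding zero columns. Either way $N(k,K,W)\ge r+1>\mu/14$.

If $K\ge48^{k-1}$ and $W\ge16^{k-1}$, Lemma 3 with $n=k$ and $p=0$ gives $N(k,K,W)\ge k$. This matches the upper bound and completes the proof of the Theorem. ∎

The factor 2 in part (a) is also best possible for black-box procedures that compute $z^*$ and then make only tests. Let $k=3r+1$ and $R=(r+1)^{r+1}$, and let all upper bounds be $2R$. Take variables $x_0,\dots,x_r$ with $d_i=(r+1)^i$, and a set $H$ of $2r$ further variables of weight $2R$. For $1\le i,t\le r$, consider the totally unimodular system of two rows

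$$x_0\ge R,\qquad x_i+\sum_{v\in H}x_v\ge R/d_i+t.$$

All these systems have $z^*=R$ and the optimal real solution $u(R)$. Their integral values $\bar z=R+t(r+1)^i$ are distinct. So $\log r^2=2\log k-O(1)$ tests are needed.

We turn to the conjecture of [9], under the hypothesis used for parametric search in [5].

**Corollary.** *Assume* (I). *Suppose that a deterministic algorithm decides whether a real vector $w\ge0$ lies in $D$ in at most $T$ steps, where $T\ge k$, and that it only adds, subtracts and compares the numbers that depend on $w$. Then $\bar z$ can be found in $O(T^2)$ steps, the bound that parametric search gives for $z^*$.*

**Proof.** We recall Megiddo's method [5]. Unless $u(0)\in D$, keep an interval $(z_1,z_2]$ containing $z^*$, initially with $z_1=0$ and $z_2=\infty$. Compute $u(z)$ and run the algorithm on it, for an unspecified $z\in(z_1,z_2)$. Each comparison asks for the sign of an affine function of $z$. If its root lies inside the interval, one run of the algorithm at the root shrinks the interval so that the sign is constant. At the end the algorithm gives the same answer throughout $(z_1,z_2)$. This answer is negative, since $z_1<z^*$. Hence $z^*=z_2$, found in $O(T^2)$ steps.

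Next we bound $\kappa$. The algorithm has finitely many computation paths. On each, every comparison takes the sign of an affine function of $w$ whose linear part has integer coefficients of absolute value at most $2^T$, since a step at most doubles the largest coefficient. Consider the hyperplanes defined by the nonconstant ones among these functions, together with the hyperplanes $w_j=0$. Membership in $D$ is constant on each open cell of this finite arrangement. As $D$ is full-dimensional, each of its facets lies in one of the hyperplanes. Thus $\kappa\le2^T$.

By part (a), a further $O(T+\log k)=O(T)$ tests, of $O(T)$ steps each, give $\bar z$. ∎

For the weighted minimax flow problem on a network with $n$ nodes and $e$ arcs, the matrix is totally unimodular and a test is one maximum flow computation. Let $C(n,e)\ge e$ be the cost of that computation. By part (a), any algorithm that solves the real-valued problem in time $R(n,e)$ yields one for integral flows with time

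$$R(n,e)+O(C(n,e)\log e),$$

whereas the scheme of [9] multiplies $R(n,e)$ by $e$. The bound $O(e\,C(n,e)^2)$ of [9] thus becomes $O(C(n,e)^2)$, as conjectured. Radzik [8] solves the real-valued problem with $O(e)$ maximum flow computations. The same bound now holds for integral flows, where [8] and [9] together give $O(e^2)$.

Two questions remain open. The Corollary does not cover feasibility algorithms that multiply by arbitrarily large constants, and we do not know whether the conjecture holds for them when $\kappa$ is unrestricted. Also, our adversary works against deterministic procedures only. We expect that randomization does not change the order of $N(k,K,W)$.
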